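# Near-Optimality of Independent Perturbation for Column-Private OLAP on Wide Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study aggregate queries on a table whose rows are randomized by their owners before the query is known. We show that on wide tables, correlating the noise across columns gains almost nothing over perturbing the columns independently. The protocols considered have one round, protect each data element with pure $\epsilon$-differential privacy, and must estimate the average of a given function of $k$ predicates placed on any $k$ of $m\ge 2k$ columns.

For Boolean columns, independent retention replacement with privacy parameter $\epsilon+O_\epsilon(k/m)$ matches the worst-case error of every such protocol within a factor $8/3$. This holds for every function, every $k$ and every number of independently sampled rows. If the protocol is unbiased, plain matrix inversion matches its worst-case variance with factor one, and here the order $k/m$ cannot be improved. For categorical columns, and for numeric range predicates with $\epsilon\le1$, suitable independent perturbations are optimal up to a constant factor in the variance per column, once $m/k$ is at least of order $1+1/\epsilon^2$.

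## 1. INTRODUCTION

An OLAP system collects its data first and learns the questions later. When the data is private, each owner must therefore randomize a row without knowing which of its columns will be queried.

We work in the setting of Agrawal, Srikant and Thomas [1]. Each of $n$ clients holds one row of a table $T$ with $m$ columns, and sends one randomized message to a server. An analyst then picks $k$ columns, places a predicate on each, and asks

```
select avg(f(P_1, P_2, ..., P_k)) from T.
```

When $f$ is the conjunction, this is a normalized subcube count. Other choices of $f$ give disjunctions, thresholds, decision trees or real-valued scores.

The scheme of [1] keeps each data element with probability $p$ and otherwise replaces it by a uniform value, independently in each column. The server inverts a tensor product matrix, and the error grows exponentially with $k$. Independence is a design choice here. A client holds its entire row, and could give each element the same protection while sending noisy parities, hashes, or a copy with correlated errors. On narrow tables such schemes can reduce the variance by a factor exponential in $k$ (Section 6.3).

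We show that this advantage disappears as the table becomes wide relative to the query. For Boolean columns, let $\kappa(\epsilon)=e^\epsilon+e^{-\epsilon}-2$ and $B=\lfloor m/k\rfloor\ge2$, and define $\epsilon'>0$ by

$$\kappa(\epsilon')=\frac{\kappa(\epsilon)+8/B}{(1-1/B)^2}. \tag{1}$$

Take any $f$ and any one-round protocol, even one designed for $f$, that protects each data element at level $\epsilon$. Independent perturbation at level $\epsilon'$ has at most $8/3$ times its error, in the worst case over the data distribution and the choice of columns and predicates. For example, if $m\ge100k$, every protocol that is as private as retention probability $0.3$ is matched in this sense by retention probability $0.33$. These numbers do not depend on $f$, $k$ or $n$.

The main step is a transfer theorem. It turns any statistic of any private message into a statistic of independently perturbed bits, with the same mean and no larger variance.

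Section 2 discusses earlier work. Section 3 defines the protocols, and Section 4 describes reconstruction from independently perturbed data. Section 5 presents the optimality results. Section 6 treats categorical and numeric columns, shows what correlated schemes can gain, and gives an application to count queries. Section 7 summarizes. All but the shortest proofs are in the Appendix.

## 2. RELATED WORK

Retention replacement [1] extends randomized response [25]. Our privacy condition is the amplification condition of [9], applied to one column at a time. It is known as attribute or per-attribute differential privacy [11, 16].

The closest optimality result is that of Kairouz, Oh and Viswanath [15]. They prove that randomized response is optimal for every task when each bit is held by a different party. Their proof uses the fact that the bits remain independent given the transcript. The componentwise lower bounds of [2] likewise assume a separate channel for each column. This independence fails when one client randomizes a whole row. Indeed, exactly optimal universal mechanisms generally do not exist outside the simplest settings [3, 10]. We compare independent perturbation with all correlated schemes, and obtain universality at the price of the slack in (1).

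When the entire row must be protected, Edmonds, Nikolov and Ullman [8] approximately characterize the cost of any linear workload by a factorization norm. Their lower bounds do not apply usefully here, since our messages may have likelihood ratios as large as $e^{\epsilon m}$. Mechanisms for range queries appear in [4] and, under a metric relaxation, in [26].

For independently flipped bits, work on population recovery [5, 21] shows that a conjunction takes $\exp(\Theta(k^{1/3}))$ rows at constant noise and error. There the perturbation is fixed, whereas we optimize over it.

Finite de Finetti theorems [6] suggest that a few random columns of a wide row behave like a mixture of independent ones. Their error is additive, however, and it swamps the exponentially small signals that determine our sample sizes.

We borrow several tools. Choosing one column from each group, with a random sign, is the construction behind the pattern matrix method [23]. It was observed in [19] that private messages leave the input a strong Santha–Vazirani source. The duality between linear estimators and two-point bounds comes from [7, 22], and we use Hájek's projection [12] for unbiased protocols. The new ingredients are Lemma 2 and its tensorization in Theorem 2.

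## 3. DATA PERTURBATION

All columns have the same finite domain $D$, with a family of allowed predicates $P:D\to\{0,1\}$. A *Boolean* column has $D=\{0,1\}$ and the two predicates "$=0$" and "$=1$". A *categorical* column has $N\ge2$ values and allows all subsets. A *numeric* column has $D=\{0,\dots,N-1\}$, $N\ge2$, and allows all ranges.

A *template* is a function $f:\{0,1\}^k\to\mathbb R$. A *query* $z$ consists of distinct columns $j_1,\dots,j_k$ and allowed predicates $P_1,\dots,P_k$. The *state* of a row $x$ is $z(x)=(P_1(x_{j_1}),\dots,P_k(x_{j_k}))$. The answer on a table is the average of $f(z(x))$ over its rows.

DEFINITION 1. **Column Privacy:** *A perturbation that maps row $x$ to message $y$ with probability $Q(y|x)$ is* $\epsilon$-column private *if $Q(y|x)\le e^\epsilon Q(y|x')$ whenever $x$ and $x'$ differ in one column.*

This condition rules out privacy breaches, in the sense of [9], by an adversary who knows the other columns. A property of prior probability at most $\rho_1$ cannot reach posterior probability $\rho_2$ if $e^\epsilon<\frac{\rho_2(1-\rho_1)}{\rho_1(1-\rho_2)}$. Conversely, a likelihood ratio equal to or above that threshold gives a breach for a two-point prior. We do not use the relaxation in [1] that concentrates on rare values.

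Throughout, $\epsilon>0$ and $\kappa=\kappa(\epsilon)$. We write the proofs for finite sets of messages and coins; in general, replace probabilities by densities. Column privacy implies that a message possible for one row is possible for all rows.

DEFINITION 2. **Protocol:** *In an $\epsilon$-column private* protocol *for $f$, each client sends one message, produced by an $\epsilon$-column private perturbation. The perturbations may depend on the client, on $f$ and $n$, and on public coins. They may not depend on the query or on other messages. The server's estimate is an arbitrary function of the query, the coins and the messages.*

The *error* of a protocol is its root mean squared error in estimating $\mathbb E f(z(x))$ from $n$ independent rows with a common distribution, maximized over that distribution and over $z$. The protocol is *unbiased* if, for every table and query, its expected estimate is the answer on that table.

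DEFINITION 3. **Independent Perturbation:** *An* independent perturbation with noise $\lambda$ *randomizes each column separately. For every allowed predicate $P$ and every value $a$, the column's output must provide an estimate with mean $P(a)$ and variance at most $\lambda$.*

*Uniform perturbation* is the scheme of [1]. On Boolean columns it is $\epsilon$-column private for $p=\tanh(\epsilon/2)$. If $y$ is the perturbed element, the estimate $(P(y)-(1-p)/2)/p$ has variance exactly $(1-p^2)/(4p^2)=1/\kappa$.

## 4. RECONSTRUCTION

Identify a function $F:\{0,1\}^k\to\mathbb R$ with its multilinear polynomial. Write $\partial_I F$ for its mixed derivative in the variables $I\subseteq\{1,\dots,k\}$. For a state $u$, define

$$M_\lambda(F,u)=\sum_{I}\lambda^{|I|}\,(\partial_IF(u))^2,\qquad V_\lambda(F,u)=M_\lambda(F,u)-F(u)^2 .$$

Both are convex in $F$ and nondecreasing in $\lambda$.

### 4.1 Unbiased Reconstruction

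An independent perturbation with noise $\lambda$ gives independent estimates $\hat u_1,\dots,\hat u_k$ of the bits of a row's state $u$. The terms of the expansion

$$F(\hat u)=\sum_I\partial_IF(u)\prod_{i\in I}(\hat u_i-u_i)$$

are orthogonal. Hence

$$\mathbb E F(\hat u)=F(u),\qquad \mathbb E F(\hat u)^2\le M_\lambda(F,u), \tag{2}$$

with equality for Boolean uniform perturbation and $\lambda=1/\kappa$.

For that perturbation, averaging $f(\hat u)$ over the rows is the matrix inversion technique of [1], since the transition matrix is invertible and only one function of the perturbed state is unbiased. On a table with states $u^1,\dots,u^n$, its variance is $n^{-2}\sum_rV_\lambda(f,u^r)$.

### 4.2 Trading Bias for Variance

The server may instead reconstruct an approximation $c+F$ of $f$, where $c$ is a constant. The best choice is given by the convex program

$$\Phi_\lambda(f,n)=\min_{F,\,c}\ \Big\{\|f-c-F\|_\infty+\sqrt{\max_uM_\lambda(F,u)/n}\Big\}.$$

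LEMMA 1. *An independent perturbation with noise $\lambda$ answers every template $f$ with error at most $\Phi_\lambda(f,n)$.*

PROOF: Average $c+F(\hat u)$ over the rows. By (2), the first term bounds the bias and the second bounds the standard deviation. □

## 5. GUARANTEES OF OPTIMALITY

### 5.1 Boolean Columns

THEOREM 1. *Let the columns be Boolean, let $B=\lfloor m/k\rfloor\ge2$, and put*

$$\lambda=\frac{(1-1/B)^2}{\kappa+8/B}.$$

*For every template $f$, every $n$, and every $\epsilon$-column private protocol for $f$:*

*(a) The error is at least $\frac38\,\Phi_\lambda(f,n)$.*

*(b) If the protocol is unbiased, then for any states $u^1,\dots,u^n$ there are a query and a table with these states on which its variance is at least $n^{-2}\sum_rV_\lambda(f,u^r)$.*

This $\lambda$ is the noise of uniform perturbation at the level $\epsilon'$ in (1), and $\epsilon'=\epsilon+O((1+1/\epsilon)k/m)$. By Lemma 1, that single perturbation matches every protocol, for every template, within a factor $8/3$. The bound in (b) is exactly its variance under matrix inversion.

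One can also compare at equal privacy. For $\lambda_1\ge\lambda$ we have $\Phi_{\lambda_1}\le(\lambda_1/\lambda)^{k/2}\Phi_\lambda$. Since $1+4/\kappa=1/p^2$, uniform perturbation at level $\epsilon$ itself is optimal within the factor

$$\tfrac83\exp\Big(\frac{k}{p^2(B-1)}\Big).$$

This factor is below $8$ once $B\ge1+k/p^2$.

For any column type and given $m,k,\epsilon$, we call $\lambda$ a *noise floor* if (a) and (b) hold with that $\lambda$ for all $f$, $n$ and protocols. Any smaller positive number is then a noise floor too.

### 5.2 Random Queries

Call a distribution on $D^l$ *smooth* if it is positive and changing one coordinate changes the probability by a factor of at most $e^\epsilon$. If a smooth distribution is conditioned on the values of some coordinates, the remaining ones are again smooth.

DEFINITION 4. **Selector:** *A* selector *assigns to each value $a\in D$ and bit $b$ a distribution $W_b(\cdot|a)$ on allowed predicates with $P(a)=b$. When $a$ is uniform, $P$ must have the same distribution $\omega$ for $b=0$ and $b=1$.*

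*For a function $g$ of the predicate, let $W_bg(a)=\sum_PW_b(P|a)g(P)$ and $\Delta g=W_1g-W_0g$. The selector has* parameters $(\alpha,\beta)$ *if, for every smooth $\rho$ on $D$, every $b$ and every $g$,*

$$(\mathbb E_\rho\,\Delta g)^2\le\alpha\sigma^2,\qquad \mathrm{Var}_\rho(\Delta g)\le\beta\sigma^2,$$

*where $\sigma^2$ is the variance of $g(P)$ for $a\sim\rho$ and $P\sim W_b(\cdot|a)$.*

A Boolean column has just one selector, which picks the unique predicate with $P(a)=b$. Let $r=\rho(1)$, and let $t$ be the difference between the two values of $g$. Then $\sigma^2=r(1-r)t^2$ and $\Delta g(a)=\pm(1-2a)t$. Thus $\mathrm{Var}_\rho(\Delta g)=4\sigma^2$, and

$$(\mathbb E_\rho\Delta g)^2=(1-2r)^2t^2=\Big(\frac r{1-r}+\frac{1-r}r-2\Big)\sigma^2\le\kappa\sigma^2 .$$

So the Boolean selector has parameters $(\kappa,4)$.

Now take any selector with parameters $(\alpha,\beta)$, let $B=\lfloor m/k\rfloor\ge2$, and put

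$$\lambda_*=\frac{(1-1/B)^2}{\alpha+2\beta/B}. \tag{3}$$

Form $k$ groups of $B$ columns, and fix any remaining columns to a constant. For a state $u$ and a perturbation $Q$, consider the following experiment.

1. Draw a uniform row $X=(X_1,\dots,X_k)$, where $X_i\in D^B$.
2. Independently in each group $i$, draw a uniform column $J_i$ and a predicate $P_i\sim W_{u_i}(\cdot|X_{i,J_i})$. Put $Z_i=(J_i,P_i)$.
3. Draw a message $Y\sim Q(\cdot|X)$.

Write $\mathbb E_u$ for expectation in this experiment. The query $Z=(Z_1,\dots,Z_k)$ satisfies $Z(X)=u$. Neither the distribution of $Z$ nor that of $(X,Y)$ depends on $u$.

### 5.3 A Single Group of Columns

For a function $g(j,P)=g_j(P)$ and $x\in D^B$, let $K_bg(x)=\frac1B\sum_jW_bg_j(x_j)$. This is the mean of $g$ under step 2 with bit $b$.

LEMMA 2. *Let $X$ have any smooth distribution on $D^B$, and draw $(J,P)$ as in step 2 with bit $b$. Then for every $g$,*

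$$\mathbb E\,(K_bg(X))^2+\lambda_*\,\mathbb E\,\big((K_1-K_0)g(X)\big)^2\le\mathbb E\,g(J,P)^2 .$$

Thus the random choice of column and predicate already creates noise, even when the row is held fixed. This is what allows us to combine groups that are not independent.

### 5.4 Multiple Correlated Groups

THEOREM 2. *Let $Q$ be $\epsilon$-column private, let $g$ be any function of the query and the message, and put $F(u)=\mathbb E_u\,g(Z,Y)$. Then for every state $u$,*

$$M_{\lambda_*}(F,u)\le\mathbb E_u\,g(Z,Y)^2 .$$

By (2), a server that sees only the $k$ bits of $u$, uniformly perturbed with noise $\lambda_*$, can use $F(\hat u)$ in place of $g$. In every state it obtains the same mean and no larger variance. By the variational formula for $\chi^2$-divergence, any two distributions on states are therefore at least as far apart after this perturbation as they are in $(Z,Y)$. This is the *less noisy* order on channels [17].

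THEOREM 3. *For any selector with parameters $(\alpha,\beta)$ and any $m\ge2k$, the number $\lambda_*$ in (3) is a noise floor.*

Theorem 1 is the case $(\alpha,\beta)=(\kappa,4)$.

## 6. EXTENSIONS

Theorem 3 reduces lower bounds for $k$ columns to a calculation on one column. The next lemma simplifies that calculation.

LEMMA 3. *Suppose a selector satisfies $\frac1{|D|}\sum_a\Delta g(a)^2\le\gamma^2\,\mathrm{Var}_\omega(g)$ for all $g$. Then it has parameters $(\gamma^2\kappa,\gamma^2e^\epsilon)$. If also $\lfloor m/k\rfloor\ge(1-e^{-\epsilon})^{-2}$, then $1/(12\gamma^2\kappa)$ is a noise floor.*

### 6.1 Categorical Data

THEOREM 4. *For categorical columns with $N$ values, there is an $\epsilon$-column private independent perturbation with noise $\min\{N/\kappa+1/4,\ 2N/\kappa\}$. If $\lfloor m/k\rfloor\ge(1-e^{-\epsilon})^{-2}$, then $N/(144\kappa)$ is a noise floor. For fixed $\epsilon$, as $N$ and $m/k$ tend to infinity, $(1-o(1))N/\kappa$ is a noise floor.*

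On large domains and wide tables, independent perturbation thus attains the optimal leading constant in the noise. The upper bound uses the optimized unary encoding of [24], and uniform perturbation when $\epsilon$ is large.

### 6.2 Numeric Data

THEOREM 5. *There are absolute constants $c,C>0$ such that the following holds for numeric columns with $N$ values and $\epsilon\le1$. There is an $\epsilon$-column private independent perturbation with noise $C\ln^2N/\epsilon^2$. If $m\ge6k/\epsilon^2$, then $c\ln^2N/\epsilon^2$ is a noise floor.*

The upper bound applies a dyadic scheme, as in [4], to each column. The lower bound uses a kernel of the kind that Mathias [18] used for triangular truncation.

### 6.3 Alternative Perturbation Schemes

Two correlated schemes for Boolean columns show that Theorem 1(b) needs its slack.

1. *Balanced flipping:* The client flips a random set of columns whose size is almost fixed. The errors in different columns are then negatively correlated.
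2. *Parity sampling:* The client picks $k$ random columns and reports their parity by randomized response.

THEOREM 6. *Fix $\epsilon$ and an integer $B\ge2$. If $\lambda$ is a noise floor for $m=Bk$ Boolean columns for every $k$, then*

$$\lambda\le\frac{1-1/B}{\kappa}\qquad\text{and}\qquad 1+4\lambda\le eB .$$

For fixed $\epsilon$, the best noise floor valid for all $k$ is therefore $(1-\Theta(k/m))/\kappa$. The proof also shows that when $B<1/(ep^2)$, parity sampling has exponentially smaller variance on parities than matrix inversion.

### 6.4 Application to Count Queries

A count query has a template with values in $\{0,1\}$. Its *sensitivity* is the largest number of bits, at any one state, whose individual flip changes $f$. Its *degree* is that of its multilinear polynomial.

THEOREM 7. *Let $f$ take values in $\{0,1\}$, with sensitivity $s\ge1$ and degree $d$, and let $\lambda>0$.*

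*(a) If $\Phi_\lambda(f,n)\le1/3$, then $\ln n\ge\frac1{11}\min\{(\lambda s)^{1/3},\sqrt s\}-3$.*

*(b) If $n\ge64(4+16\lambda)^d$, then $\Phi_\lambda(f,n)\le1/8$.*

*(c) For the conjunction, $\Phi_\lambda(f,n)\le1/8$ once $\ln n\ge C(1+(\lambda k)^{1/3})$, where $C$ is an absolute constant.*

Part (a) adapts the polynomial argument of [20]. Part (c) is essentially known [5, 21], and we include a short proof in our notation.

A protocol with error at most $1/8$ forces $\Phi_\lambda\le1/3$ at every noise floor $\lambda$. We obtain two consequences for arbitrary column private protocols with this error.

First, consider the range counts of [1] on numeric columns. Let $\epsilon\le1$, $m\ge6k/\epsilon^2$ and $\ln N\le\epsilon k^{1/4}$. By Theorems 5 and 7, as $k\to\infty$, the number of rows needed by the best protocol is

$$\exp\Big(\Theta\big((k\ln^2N/\epsilon^2)^{1/3}\big)\Big).$$

Second, fix $\epsilon$ and take $m\ge2k$ Boolean columns. Huang [14] proved that $s\ge\sqrt d$. Hence a family of count templates can be answered from quasi-polynomially many rows in $k$ if and only if its degree is polylogarithmic in $k$.

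## 7. SUMMARY AND FUTURE WORK

For one-round protocols with pure column privacy, we have shown the following.

- On $m\ge2k$ Boolean columns, uniform perturbation matches every protocol for every template within a factor $8/3$, with slack $O_\epsilon(k/m)$ in the privacy parameter.
- With the same slack, matrix inversion is optimal among unbiased protocols. For this statement the order of the slack is tight.
- On sufficiently wide categorical tables, and numeric tables with $\epsilon\le1$, independent perturbation is optimal up to a constant factor in the noise per column.

Our proofs do not cover approximate differential privacy, interactive collection, or tables with $m<2k$. For small $\epsilon$, they also leave open the best scheme when $m/k$ is well below $1/\epsilon^2$.

## 8. REFERENCES

[1] R. Agrawal, R. Srikant, and D. Thomas. Privacy preserving OLAP. In *SIGMOD*, 2005.

[2] C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

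[3] H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. In *FOCS*, 2010.

[4] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 2019.

[5] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

[6] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.

[7] D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.

[8] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[9] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[10] N. Fernandes, A. McIver, C. Palamidessi, and M. Ding. Universal optimality and robust utility bounds for metric differential privacy. In *CSF*, 2022.

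[11] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.

[12] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 1968.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 2019.

[15] P. Kairouz, S. Oh, and P. Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546.

[16] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[17] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Information Theory*, 2018.

[18] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Analysis and Applications*, 1993.

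[19] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[20] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[21] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

[22] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[23] A. Sherstov. The pattern matrix method. *SIAM J. Computing*, 2011.

[24] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security*, 2017.

[25] S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

[26] Z. Xiang, B. Ding, X. He, and J. Zhou. Linear and range counting under metric-based local differential privacy. arXiv:1909.11778.

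## 9. APPENDIX

**Lemma 2.** $\mathbb E(K_bg)^2+\lambda_*\mathbb E((K_1-K_0)g)^2\le\mathbb Eg^2$ for every smooth distribution on one group.

PROOF: In this proof $X_j$ is the $j$th column of the group, and $X_{-j}$ denotes the other columns. Given $X$, draw $P_j\sim W_b(\cdot|X_j)$ independently for all $j$, and put $G_j=g_j(P_j)$. With $J$ uniform and independent, we may take $g(J,P)=G_J$. Define

$$\sigma_j^2=\mathbb E\,\mathrm{Var}(G_j\mid X_{-j}),\qquad S=\frac1B\sum_j\sigma_j^2 .$$

*Step 1.* Let $d_j=\Delta g_j(X_j)$ and $c_j=\mathbb E[d_j|X_{-j}]$, and let $A=\frac1B\sum_jd_j=(K_1-K_0)g(X)$. Given $X_{-j}$, the distribution of $X_j$ is smooth. Definition 4 therefore gives

$$\mathbb Ec_j^2\le\alpha\sigma_j^2,\qquad\mathbb E(d_j-c_j)^2\le\beta\sigma_j^2 .$$

The variable $d_j-c_j$ is orthogonal to every function of $X_{-j}$, including $c_j$ and each $d_l$ with $l\ne j$. So $\mathbb E[A(d_j-c_j)]=\frac1B\mathbb E(d_j-c_j)^2$. Using $Ac_j\le(A^2+c_j^2)/2$,

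$$\mathbb EA^2=\frac1B\sum_j\mathbb E[A(d_j-c_j)]+\frac1B\sum_j\mathbb E[Ac_j]\le\frac{\beta S}B+\frac{\mathbb EA^2+\alpha S}2 .$$

Hence $\mathbb EA^2\le(\alpha+2\beta/B)S$.

*Step 2.* Let $h_j=W_bg_j(X_j)$ and $H=\frac1B\sum_jh_j=K_bg(X)=\mathbb E[G_J|X]$. Put $\xi_j=G_j-\mathbb E[G_j|X_{-j}]$. Then $\mathbb E\xi_j^2=\mathbb E[\xi_jG_j]=\sigma_j^2$, and $\mathbb E[\xi_jh_l]=0$ for $l\ne j$. By the law of total variance,

$$\mathbb E[\xi_jh_j]=\mathbb E\,\mathrm{Var}(h_j\mid X_{-j})\le\sigma_j^2 .$$

It follows that $\mathbb E[\xi_J(G_J-H)]\ge(1-1/B)S$. Since $\mathbb E\xi_J^2=S$, Cauchy–Schwarz gives $\mathbb E(G_J-H)^2\ge(1-1/B)^2S$.

Combining the two steps,

$$\mathbb EG_J^2-\mathbb EH^2=\mathbb E(G_J-H)^2\ge(1-1/B)^2S\ge\lambda_*\mathbb EA^2 .\qquad\square$$

**Theorem 2.** If $F(u)=\mathbb E_ug(Z,Y)$, then $M_{\lambda_*}(F,u)\le\mathbb E_ug(Z,Y)^2$.

PROOF: Fix $u$ and a possible message $y$. Given $Y=y$, the row $X$ has distribution proportional to $Q(y|\cdot)$, which is smooth.

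For $0\le i\le k$ and $I\subseteq\{1,\dots,i\}$, define a function $g_{i,I}(x_1,\dots,x_i,z_{i+1},\dots,z_k)$ as follows. Start from $g(\cdot,y)$. For each $l\le i$, apply to its $l$th argument the operator $K_1-K_0$ if $l\in I$, and $K_{u_l}$ otherwise. Put

$$S_i=\sum_{I\subseteq\{1,\dots,i\}}\lambda_*^{|I|}\ \mathbb E_u\big[g_{i,I}(X_1,\dots,X_i,Z_{i+1},\dots,Z_k)^2\ \big|\ Y=y\big].$$

We claim that $S_i\le S_{i-1}$. Fix $I\subseteq\{1,\dots,i-1\}$. Condition on $Y=y$, on all $X_l$ with $l\ne i$, and on all $Z_l$ with $l>i$.

Each $Z_l$ is generated from $X_l$ with fresh randomness, so these $Z_l$ give no further information about $X_i$. The conditional distribution of $X_i$ is thus smooth, and $Z_i$ is still generated from $X_i$ by step 2 with bit $u_i$. Under this conditioning, $g_{i-1,I}$ is a fixed function of $Z_i$. Applying $K_{u_i}$ to it gives $g_{i,I}$, and applying $K_1-K_0$ gives $g_{i,I\cup\{i\}}$. By Lemma 2, the conditional expectations satisfy

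$$\mathbb E\,g_{i,I}^2+\lambda_*\,\mathbb E\,g_{i,I\cup\{i\}}^2\le\mathbb E\,g_{i-1,I}^2 .$$

Average over the conditioned $X_l$ and $Z_l$, multiply by $\lambda_*^{|I|}$, and sum over $I$. This proves the claim.

Now let $F_{x,y}(v)=\mathbb E_v[g(Z,y)\mid X=x]$. This is the result of applying $K_{v_l}$ to the $l$th argument for every $l$, so $\partial_IF_{x,y}(u)=g_{k,I}(x)$. The inequality $S_k\le S_0$ therefore reads

$$\mathbb E[M_{\lambda_*}(F_{X,y},u)\mid Y=y]\le\mathbb E_u[g(Z,y)^2\mid Y=y].$$

The distribution of $(X,Y)$ is the same for all states, so $F=\mathbb EF_{X,Y}$. Average over $y$ and use the convexity of $M_{\lambda_*}(\cdot,u)$. □

**Theorem 3.** $\lambda_*$ is a noise floor.

PROOF: Write $M=M_{\lambda_*}$ and $\Phi(h)=\Phi_{\lambda_*}(h,n)$. For a query $z$ of positive probability, let $R(\cdot|z,u)$ be the distribution of $X$ given $Z=z$ in the experiment with state $u$. It is supported on rows with $z(x)=u$. We can reproduce the experiment by first drawing $Z$, whose distribution does not depend on $u$, and then drawing $X$ from $R(\cdot|Z,u)$.

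*Part (a).* Assume $\Phi(f)>0$. We first construct two distributions on states.

Since $\Phi$ is a seminorm, the Hahn–Banach theorem gives a vector $\psi$ indexed by states, with $\langle\psi,f\rangle=\Phi(f)$ and $|\langle\psi,h\rangle|\le\Phi(h)$ for all $h$. Now $\Phi$ vanishes on constants, $\Phi(h)\le\|h\|_\infty$, and $\Phi(F)^2\le\max_uM(F,u)/n$. Therefore

$$\sum_u\psi(u)=0,\qquad\|\psi\|_1\le1,\qquad n\langle\psi,F\rangle^2\le\max_uM(F,u)\ \text{ for all }F.$$

The expression $\sum_u\mu(u)M(F,u)$ is linear in the probability vector $\mu$, which ranges over a compact set, and convex and continuous in $F$. Apply the minimax theorem on the hyperplane $\langle\psi,F\rangle=1$, and then rescale $F$. We obtain a single $\mu$ such that

$$n\langle\psi,F\rangle^2\le\sum_u\mu(u)M(F,u)\quad\text{for all }F. \tag{4}$$

The positive and negative parts $\psi^\pm$ of $\psi$ have the same mass $t\le1/2$. Put $\mu_\pm=(1-t)\mu+\psi^\pm$. These are probability vectors with $\mu_+-\mu_-=\psi$ and $\mu_\pm\ge\mu/2$. Under the row distributions $R_{z,\pm}=\sum_u\mu_\pm(u)R(\cdot|z,u)$, the correct answers to $z$ are $\theta_\pm=\langle\mu_\pm,f\rangle$. They differ by $\Phi(f)$.

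We next show that the messages are hard to tell apart. Fix the public coins and a client $r$. Let $L$ and $L_\pm$ be the distributions of $(Z,Y)$ for this client's perturbation, when the state is drawn from $\mu$ and from $\mu_\pm$. They have the same support. Apply Theorem 2 to $g=(L_+-L_-)/L$. For the resulting $F$,

$$\chi:=\sum\frac{(L_+-L_-)^2}{L}=\langle\psi,F\rangle=\sum_u\mu(u)\,\mathbb E_ug^2 .$$

By (4) and Theorem 2, $n\chi^2\le\chi$, so $\chi\le1/n$. Since $L_\pm\ge L/2$, we have $(\sqrt{L_+}+\sqrt{L_-})^2\ge2L$. Hence

$$1-\sum\sqrt{L_+L_-}=\frac12\sum\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le\frac\chi4\le\frac1{4n}.$$

Call $\sum\sqrt{L_+L_-}$ the *affinity* of the two distributions. Let $a_r(z)$ be the affinity of client $r$'s message distributions under $R_{z,+}$ and $R_{z,-}$. As $Z$ has the same distribution under $L_+$ and $L_-$, the last display says that $\mathbb E\,a_r(Z)\ge1-1/(4n)$.

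For $n$ independent rows, the affinity of all the messages is $\prod_ra_r(z)\ge1-\sum_r(1-a_r(z))$. Its average over $Z$ and the coins is at least $3/4$. So there is a query $z$ for which the joint distributions $\Lambda_\pm$ of coins and messages have affinity at least $3/4$.

Let $\hat\theta$ be the server's estimate for this query. By the triangle inequality and Cauchy–Schwarz,

$$\tfrac34\Phi(f)\le\sum\big(|\hat\theta-\theta_+|+|\hat\theta-\theta_-|\big)\sqrt{\Lambda_+\Lambda_-}\le\sqrt{\mathbb E_{\Lambda_+}(\hat\theta-\theta_+)^2}+\sqrt{\mathbb E_{\Lambda_-}(\hat\theta-\theta_-)^2}.$$

The right side is at most twice the error of the protocol.

*Part (b).* Draw $Z$, and then draw the rows independently, row $r$ from $R(\cdot|Z,u^r)$. Every table so obtained has the prescribed states and the answer $\theta=\frac1n\sum_rf(u^r)$. Thus $\mathbb E(\hat\theta-\theta)^2$ is an average of the protocol's variances on such tables. It suffices to bound it from below, and we may assume it is finite.

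Let $C$ denote the coins and $Y_r$ the $r$th message. Put

$$g_r(Z,C,Y_r)=\mathbb E[\hat\theta\mid Z,C,Y_r]-\mathbb E[\hat\theta\mid Z,C].$$

Given $(Z,C)$, the messages are independent. So the $g_r$ are mutually orthogonal, and $\mathbb E[(\hat\theta-\theta)g_r]=\mathbb Eg_r^2$. Hence $\mathbb E(\hat\theta-\theta)^2\ge\sum_r\mathbb Eg_r^2$.

Keep the function $g_r$ fixed, and let $F_r(v)$ be its mean when $u^r$ is replaced by $v$. This replacement changes only the conditional distribution of $Y_r$ given $(Z,C)$. So $F_r(v)$ is the resulting change in $\mathbb E\hat\theta$, which by unbiasedness is $(f(v)-f(u^r))/n$. Theorem 2 for each value of $C$, followed by convexity, gives

$$\mathbb Eg_r^2\ge M(F_r,u^r)=V_{\lambda_*}(f,u^r)/n^2 .$$

Sum over $r$. □

**Lemma 3.** The bound $\gamma$ gives parameters $(\gamma^2\kappa,\gamma^2e^\epsilon)$, and a noise floor $1/(12\gamma^2\kappa)$ on wide tables.

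PROOF: Let $\rho$ be smooth, $h=|D|\rho$ and $t=\min h$. Then $t\le h\le e^\epsilon t$, and $h$ has uniform average $1$. Averaging $(h-t)(e^\epsilon t-h)\ge0$ shows that its variance under the uniform distribution satisfies

$$\mathrm{Var}(h)\le(e^\epsilon t-1)(1-t). \tag{5}$$

The distribution of $P$ under $\rho$ is pointwise at least $t\omega$, so $\sigma^2\ge t\,\mathrm{Var}_\omega(g)$. Therefore

$$\mathrm{Var}_\rho(\Delta g)\le\mathbb E_\rho(\Delta g)^2\le e^\epsilon t\,\gamma^2\,\mathrm{Var}_\omega(g)\le\gamma^2e^\epsilon\sigma^2 .$$

The function $\Delta g$ has uniform average zero, so $\mathbb E_\rho\Delta g$ is the uniform average of $(h-1)\Delta g$. Cauchy–Schwarz gives $(\mathbb E_\rho\Delta g)^2\le\gamma^2\sigma^2\,\mathrm{Var}(h)/t$. By (5),

$$\mathrm{Var}(h)/t\le e^\epsilon+1-e^\epsilon t-1/t\le(e^{\epsilon/2}-1)^2\le\kappa .$$

Finally, $(1-e^{-\epsilon})^{-2}=e^\epsilon/\kappa>1$. The condition on the width thus implies $B\ge2$ and $2e^\epsilon/B\le2\kappa$. Hence $\lambda_*\ge1/(12\gamma^2\kappa)$, and Theorem 3 applies. □

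**Theorem 4.** Categorical columns.

PROOF: *Upper bound.* For each column, send one independent bit $y_a$ per value $a$. The bit is $1$ with probability $1/2$ for the true value, and with probability $q=1/(e^\epsilon+1)$ for the others. Likelihood ratios are at most $(1-q)/q=e^\epsilon$.

The variable $\eta_a=(y_a-q)/(1/2-q)$ has mean $1$ and variance $1+4/\kappa$ for the true value. For the others it has mean $0$ and variance $4/\kappa$. So $\frac12+\sum_a(P(a)-\frac12)\eta_a$ is unbiased, with variance $N/\kappa+1/4$. This is the stated minimum when $\kappa\le4N$.

When $\kappa>4N$, use uniform perturbation with $p=w/(w+N)$, where $w=e^\epsilon-1\ge\kappa$. It is $\epsilon$-column private. The estimate $(P(y)-(1-p)|P|/N)/p$ is unbiased, with variance at most $(1-p)/p^2=N(w+N)/w^2\le2N/\kappa$.

*Lower bound.* Suppose first that $N$ is even. Let $W_b(\cdot|a)$ be uniform on the subsets of size $N/2$ with $P(a)=b$. Then $\omega$ is uniform on all subsets of that size. Writing $s_a=2P(a)-1$, we have $\Delta g(a)=2\,\mathbb E_\omega[s_ag]$.

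The $s_a$ have mean zero, variance one and pairwise covariance $-1/(N-1)$. Their covariance matrix has norm $N/(N-1)$. So Lemma 3 applies with $\gamma^2=4/(N-1)$. For odd $N$, leave one value unused. Since $2\lfloor N/2\rfloor-1\ge N/3$, we obtain the noise floor $N/(144\kappa)$ in both cases.

*Leading constant.* Again take $N$ even. Let $\delta(P)=\mathbb E_{a\sim\rho}\,s_a$. Under $\rho$ and bit $b$, the predicate has distribution $(1\pm\delta)\omega$. Also $\mathbb E_\rho\Delta g=2\,\mathbb E_\omega[\delta(g-c)]$ for every constant $c$. Complementing $P$ negates $\delta$, so Cauchy–Schwarz gives

$$(\mathbb E_\rho\Delta g)^2\le4\sigma^2\,\mathbb E_\omega\frac{\delta^2}{1\pm\delta}=4\sigma^2\,\mathbb E_\omega\Big[\delta^2+\frac{\delta^4}{1-\delta^2}\Big].$$

With $h=N\rho$, we have $\mathbb E_\omega\delta^2=\mathrm{Var}(h)/(N-1)$. Maximizing (5) over $t$ gives $\mathrm{Var}(h)\le\kappa/4$. Smoothness gives $|\delta|\le\tanh(\epsilon/2)$.

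Moreover, $1+\delta$ is the average of $h\in[0,e^\epsilon]$ over a random half of $D$. Hoeffding's inequality for sampling without replacement [13] gives $\Pr[|\delta|\ge\tau]\le2\exp(-N\tau^2e^{-2\epsilon})$, so $\mathbb E_\omega\delta^4=O_\epsilon(N^{-2})$. We may thus take $\alpha=(1+O_\epsilon(1/N))\kappa/N$, while $\beta=O_\epsilon(1/N)$ by Lemma 3. Substitute in (3). □

**Theorem 5.** Numeric columns.

PROOF: *Upper bound.* Let $h=\lceil\log_2N\rceil$ and $p=\tanh(\epsilon/2)$, and pad the domain to $2^h$ values. Every range is a disjoint union of dyadic intervals, at most two from each level $1,\dots,h$.

For each column, the client draws a uniform level and independent uniform signs $\varsigma(I)$ for the intervals of that level. It sends these, together with the sign $y$ of the interval containing its value, flipped with probability $(1-p)/2$. This is $\epsilon$-column private.

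The server computes $(h/p)\,y\sum_I\varsigma(I)$, summing over the intervals of the range at the chosen level. This estimate is unbiased, and its second moment is at most $2h^2/p^2=O(\ln^2N/\epsilon^2)$.

*Lower bound.* Take $N$ even, leaving one value unused if necessary. We first allow the cyclic predicates $P_\theta=\{\theta,\dots,\theta+N/2-1\}$ modulo $N$. For $0\le s<N$ put $\phi_s=(2s+1)\pi/N$, so that $P_{a-s}(a)=1$ exactly when $\sin\phi_s>0$. Let

$$H=\sum_{s<N/2}\frac1{\sin\phi_s}\ge\frac N\pi\sum_{s<N/2}\frac1{2s+1}\ge\frac{N}{2\pi}\ln(N+1).$$

Among the offsets $s$ with $P_{a-s}(a)=b$, let $W_b(\cdot|a)$ pick $P_{a-s}$ with probability $1/(H|\sin\phi_s|)$. This is a selector with $\omega$ uniform, and

$$\Delta g(a)=\sum_{s=0}^{N-1}\frac{g(P_{a-s})}{H\sin\phi_s}.$$

This is a cyclic convolution. Its multiplier at frequency $l\in\{0,\dots,N-1\}$ has modulus $\frac1H\big|\sum_se^{il\phi_s}/\sin\phi_s\big|$. The cosine terms cancel under $s\mapsto N-1-s$. For the sine terms, use

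$$\frac{\sin l\phi}{\sin\phi}=\sum_{r=0}^{l-1}e^{i(l-1-2r)\phi},\qquad\sum_se^{ij\phi_s}=0\ \text{ for }0<|j|<N .$$

The modulus is therefore $N/H$ for odd $l$ and $0$ for even $l$. By Parseval's identity, Lemma 3 applies with $\gamma=2\pi/\ln(N+1)$.

To return to ordinary ranges, store a cyclic value $a$ in two numeric columns, as $a$ and $a+N/2\bmod N$. Each $P_\theta$ is an ordinary range in one of the two. An $\epsilon$-column private protocol for $m$ numeric columns thus yields a $2\epsilon$-column private protocol for $\lfloor m/2\rfloor$ cyclic columns, with the same states and answers.

For $\epsilon\le1$ and $m\ge6k/\epsilon^2$, we have $\lfloor m/2k\rfloor\ge2/\epsilon^2\ge(1-e^{-2\epsilon})^{-2}$ and $\kappa(2\epsilon)\le6\epsilon^2$. Lemma 3 at level $2\epsilon$ gives the noise floor $1/(72\gamma^2\epsilon^2)$. □

**Theorem 6.** A noise floor valid for all $k$ satisfies $\lambda\le(1-1/B)/\kappa$ and $1+4\lambda\le eB$.

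PROOF: We apply property (b) with $n=1$ and the all-zero state, and let $k\to\infty$.

*Balanced flipping.* Let $\eta=m^{-1/4}<\epsilon$ and $q=1/(1+e^{\epsilon-\eta})$. Let $w_0$ be a mode of the binomial distribution with parameters $m,q$. The client sends $y=x\oplus\zeta$, where $\zeta\in\{0,1\}^m$ has probability proportional to

$$q^{|\zeta|}(1-q)^{m-|\zeta|}\,e^{-\eta\,||\zeta|-w_0|}.$$

This is $\epsilon$-column private. Since $w_0$ is a mode, $\Pr[|\zeta|=w]\le e^{-\eta|w-w_0|}$. Hence $\mathbb E(|\zeta|-w_0)^2=O(\eta^{-3})=o(m)$.

The bits of $\zeta$ are exchangeable, with mean $\bar q\to1/(1+e^\epsilon)$ and variance $v=\bar q(1-\bar q)$. Their sum has variance $o(m)$, so each pairwise covariance is $-(v+o(1))/(m-1)$. The sum of any $k$ of them therefore has variance $kv(1-1/B+o(1))$.

Take $f(u)=\sum_iu_i$, for which $V_\lambda=k\lambda$. The estimate $\sum_i(P_i(y_{j_i})-\bar q)/(1-2\bar q)$ is unbiased. For every query and every row in the all-zero state, $P_i(y_{j_i})=\zeta_{j_i}$, so its variance is $k(1-1/B+o(1))/\kappa$. This proves the first inequality.

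*Parity sampling.* Take $f(u)=(-1)^{\sum_iu_i}$, for which $V_\lambda=(1+4\lambda)^k-1$. The client sends a uniform set of $k$ columns and their parity as a sign, flipped with probability $(1-p)/2$, where $p=\tanh(\epsilon/2)$.

If the set is the queried one, the server multiplies the sign by $\pm\binom mk/p$, according to the predicates. Otherwise it outputs zero. This estimate is unbiased, with variance at most $\binom mk/p^2\le(eB)^k/p^2$. Taking $k$th roots proves the second inequality. □

**Theorem 7.** Bounds on $\Phi_\lambda$ for count templates.

PROOF: *Part (a).* Take $F,c$ with $\|f-c-F\|_\infty\le1/3$ and $M_\lambda(F,u)\le n$ for all $u$. Start at a state with $s$ sensitive bits, flip each of them independently with probability $\delta$, and let $\varphi(\delta)$ be the mean of $c+F$. Then $\varphi$ is a polynomial with $|\varphi-1/2|\le1$ on $[0,1]$ and $|\varphi'(0)|\ge s/3$.

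For $\delta\in[0,1]$, the quantity $\varphi^{(J)}(\delta)/J!$ is an average over states of signed sums of $\binom sJ$ derivatives $\partial_IF$ with $|I|=J$. By Cauchy–Schwarz,

$$\frac{|\varphi^{(J)}(\delta)|}{J!}\le\sqrt{\binom sJ\frac n{\lambda^J}}\le\sqrt n\,\Big(\frac{es}{\lambda J}\Big)^{J/2}.$$

Put $J=\lceil\ln n\rceil+2$ and $r=\min\{1,\ e^{-1}\sqrt{\lambda J/s}\}$. On $[0,r]$, the Taylor polynomial of $\varphi$ at $0$ of degree $J-1$ differs from $\varphi$ by at most $\sqrt n\,e^{-J/2}\le1$. It thus stays within $2$ of $1/2$.

Markov's inequality states that a polynomial of degree at most $J$, bounded in absolute value by $K$ on an interval of length $r$, has derivative at most $2J^2K/r$ in absolute value there. Hence $s/3\le4J^2/r$. If $r=1$, then $J\ge\sqrt{s/12}$. Otherwise $J\ge(\lambda s)^{1/3}/(12e)^{2/3}$. Both cases give the claim.

*Part (b).* Take $F=f$ and $c=0$. Consider Boolean uniform perturbation with $1/p^2=1+4\lambda$. By (2), $M_\lambda(f,u)=\mathbb Ef(\hat u)^2$, and each $\hat u_i$ equals $\frac12\pm\frac1{2p}$.

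For fixed signs, $\tau\mapsto f(\frac12\pm\frac\tau2,\dots,\frac12\pm\frac\tau2)$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. By the extremal property of the Chebyshev polynomial $T_d$, its absolute value at $1/p$ is at most $T_d(1/p)\le(2/p)^d$. So $M_\lambda(f,u)\le(4+16\lambda)^d$.

*Part (c).* Let $L=6+\lceil(\lambda k)^{1/3}\rceil$ and $t=1-16/L^2>1/2$. Put

$$R(\tau)=\frac{T_L(\tau/t)}{T_L(1/t)}=\sum_{l=0}^Lc_l\tau^l .$$

Then $R(1)=1$. Since $T_L(1+x)\ge1+L^2x$ for $x\ge0$, we have $|R|\le1/16$ on $[0,t]$. The coefficients of $T_L$ have absolute sum at most $(1+\sqrt2)^L$, so $\sum_l|c_l|\le5^L$.

Let $w(u)$ count the zeros of $u$. The function

$$F(u)=R(t^{w(u)})=\sum_lc_l\prod_{i=1}^k\big(t^l+(1-t^l)u_i\big)$$

is within $1/16$ of the conjunction. As $1-t^l\le16/L$, each product has $M_\lambda\le(1+256\lambda/L^2)^k$. The triangle inequality for $\sqrt{M_\lambda(\cdot,u)}$ gives

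$$M_\lambda(F,u)\le25^L\exp(256\lambda k/L^2)=\exp\big(O(1+(\lambda k)^{1/3})\big).$$

When $n$ is at least $256$ times this bound, $\Phi_\lambda(f,n)\le1/16+1/16$. □
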